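# When Is One Vector the Best Attack? Noise Distributions with Optimal Universal Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly universal perturbation is a single vector that attacks every input and every classifier. Between two Gaussian classes with the same covariance, such a vector is known to be as harmful as the best input-dependent attack. We ask which other distributions behave this way, and answer the question for smooth positive densities with one nondegenerate critical point, under every $\ell_p$ attack in dimension $m\ge4$. (1) For $1\le p<\infty$, they are exactly the elliptical densities. For $1<p<\infty$, this characterization extends to arbitrary densities if optimality is required at every budget. (2) For $p=\infty$, there are exactly three families. One has the level sets of a product of a Gaussian block and univariate log-concave laws. The other two have the level sets of log-ratios of independent Gamma variables, and include the multivariate logistic law. For the logistic family we give the optimal attack and the optimal, nonlinear, robust classifier explicitly.

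## 1 Introduction

### 1.1 Context

Dohmatob (2020, Section 3.4) bounds the adversarial error of all classifiers from below by letting the attacker translate each class rigidly. He calls the best translation a *doubly universal* perturbation. When this bound is exact, an optimal transport problem collapses to the choice of one vector. A Bayes classifier for the shifted data is then a natural candidate for an optimal robust classifier.

We ask for which distributions the bound is exact. The answer depends on the norm, and for $\ell_\infty$ it contains laws that are neither elliptical nor built from independent features.

### 1.2 Overview of related works

**Classifier-dependent universal perturbations.** Moosavi-Dezfooli et al. (2017) found single vectors that fool a given network on most inputs. Here the vector must work against all classifiers.

**Exact classifier-independent bounds.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the adversarial Bayes error through a transport cost, the perturbed variation of Harel and Mannor (2015). The closest result to ours is Theorem 2 of Bhagoji et al.: for Gaussian classes with a common covariance, a translation is optimal under every norm. Pydi and Jog solve several univariate examples, and Dobriban et al. (2020) treat imbalanced Gaussians. We know of no converse to the Gaussian theorem.

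Our sufficiency proofs use the certificate argument of Bhagoji et al. and the monotone likelihood ratio idea of Karlin and Rubin (1956). For elliptical and product laws this extension is routine. Our contributions are the converses and the two further families that they reveal.

**Characterization theorems.** Bobkov and Houdré (1999) characterize Gaussians among product measures by the isoperimetric optimality of half-spaces. Flat shadow boundaries characterize ellipsoids, by work of Blaschke, Kakutani (1939) and Marchaud (1959); see Soltan (2012). We use this classical fact only for Theorem 3.

### 1.3 Summary of main contributions

- In Section 3, we show that optimality of translations forces a monotonicity property of the score of the noise.
- In Section 4, we classify the regular densities for which translations are optimal under $\ell_\infty$ attacks, for $m\ge3$ (Theorem 1).
- In Section 5, we show that only elliptical densities remain under smooth norms and under $\ell_1$ (Theorem 2). For smooth norms we then remove all regularity assumptions (Theorem 3).

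The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Classification framework

Let $P$ be a probability measure on $\mathbb R^m$ with density $f$, and let $P_v$ be its translate by $v$. The two classes are equally likely and have laws $P$ and $P_\mu$. Put
$$\tau(v):=\mathsf{TV}(P,P_v)=\sup_B\,\{P_v(B)-P(B)\}.$$
This function is continuous, vanishes only at $0$, and tends to $1$ at infinity. A *Bayes set for $v$* is a set attaining the supremum. Equivalently, $f(x-v)\ge f(x)$ almost everywhere on the set, and the reverse inequality holds almost everywhere off it. We write $|\cdot|$ for the Euclidean norm.

### 2.2 Models of adversarial attack

Fix a norm and $\varepsilon>0$. Put $K=\{z:\|z\|\le\varepsilon\}$ and $D=\mu+K$. The perturbed variation is
$$\mathsf{TV}_\varepsilon(P,P_\mu)=\min_{X,X'\sim P}\mathbb P(X-X'\notin D),$$
where the minimum is over couplings. If every input can be moved by $\varepsilon/2$, the least error of any classifier is $\frac12(1-\mathsf{TV}_\varepsilon)$ (Bhagoji et al., 2019, Theorem 1). Translating the classes by $-z/2$ and $z/2$, with $z\in K$, gives the inequality behind Dohmatob's bound:
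$$\mathsf{TV}_\varepsilon(P,P_\mu)\le\min_{v\in D}\tau(v).\tag{1}$$

**Definition 1 (Tight noise).** The density $f$ is *$\varepsilon$-tight* for the norm if (1) is an equality for every $\mu$.

It is natural to consider only classes that are translates. For any two laws, $\mathsf{TV}_\varepsilon(P^1,P^2)\to0$ as $\varepsilon\to\infty$. If translations are optimal at all budgets, then $\inf_z\mathsf{TV}(P^1,P^2_z)=0$, and this infimum is attained.

**Definition 2 (Regular and elliptical noise).** The density $f$ is *regular* if it is positive and $C^2$, tends to $0$ at infinity, and has exactly one critical point, at which its Hessian is nonsingular. We place that point at $0$. The density is *elliptical* if $f(x)=g(q(x-x_0))$ almost everywhere, with $q$ a positive definite quadratic form and $g$ nonincreasing.

Regularity requires no convexity, symmetry or moments. For regular $f$ we write
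$$V=-\log f,\qquad H=\nabla^2V(0),\qquad\Sigma=H^{-1},\qquad u=\Sigma\nabla V.$$
The field $u$ is $C^1$, vanishes only at $0$, and satisfies $u(x)=x+o(|x|)$.

**Lemma 1.** *Let $f$ be regular and $m\ge2$. Suppose $W\in C^1(\mathbb R^m)$ and $\nabla V=\lambda\nabla W$ off the origin, for a positive function $\lambda$. Then $W$ is a strictly increasing function of $V$. In particular, $W(x)$ has a single limit, possibly $+\infty$, as $|x|\to\infty$.*

*Proof.* The function $V$ is proper, and its only critical point is a nondegenerate minimum. By the gradient flow, its other nonempty level sets are spheres, hence connected. The function $W$ is constant on each of them and increases strictly along the flow. ∎

## 3 Optimal transport characterization of tightness

We use Strassen's theorem (Villani, 2003, Theorem 1.27) in the following form. For every nonempty closed $D\subseteq\mathbb R^m$ and every $v$,
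$$\min_{X,X'\sim P}\mathbb P(X-X'\notin D)=\sup_{B\text{ closed}}\{P_v(B)-P(B+D-v)\}.\tag{2}$$

**Lemma 2 (Certificate).** *Let $v\in D$, and let $B$ be a closed Bayes set for $v$ with $B+(D-v)\subseteq B$. Then both sides of (1) equal $\tau(v)$. With $z=v-\mu$, the classifier that predicts the class $P_\mu$ when $x+z/2\in B$ is optimal against attacks of radius $\varepsilon/2$.*

*Proof.* Formula (2) gives $\mathsf{TV}_\varepsilon\ge\tau(v)$. The set $B$ is stable under adding $(K-z)/2\subseteq D-v$. So the adversarial errors on the two classes are at most $P(B)$ and $1-P_v(B)$, whose average is $\frac12(1-\tau(v))$. ∎

**Lemma 3 (Slackness).** *Let $f$ be positive and continuous. Suppose (1) is an equality and $v$ minimizes $\tau$ on $D$. Put $h=f(\cdot-v)-f$. If $h(x)>0$, then $h(x+tc)\ge0$ for all $c\in D-v$ and $t\ge0$.*

*Proof.* The set $C=D-v$ is convex and contains $0$. A maximizing sequence $B_n$ in (2) therefore satisfies
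$$\int_{B_n}h\to\int h_+,\qquad P\big((B_n+C)\setminus B_n\big)\to0.$$
Write $tc=kc'$ with $k\in\mathbb N$ and $c'\in C$. Then $(B_n+tc)\setminus B_n$ is covered by $k$ fixed translates of $(B_n+c')\setminus B_n$. Since $f$ is positive and continuous, its Lebesgue measure within any bounded set tends to $0$.

Suppose $h>0$ on a small closed ball $U$ and $h<0$ on $U+tc$. By the first limit, $B_n$ fills a proportion tending to $1$ of $U$, and a proportion tending to $0$ of $U+tc$. This contradicts the previous paragraph. ∎

For $\theta\ne0$, define
$$\mathcal C(\theta)=\{t(z'-z):\ t\ge0,\ z'\in K,\ z\text{ minimizes }\theta\cdot z\text{ on }K\}.$$

**Proposition 1 (Monotonicity of the score).** *If $f$ is regular and $\varepsilon$-tight, then for all $x$, all $\theta\ne0$ and all $c\in\mathcal C(\theta)$,*
$$\theta\cdot u(x)>0\quad\Longrightarrow\quad\theta\cdot u(x+c)\ge0.\tag{M}$$

*Proof.* Let $z$ minimize $\theta\cdot z$ on $K$, and put $w=\Sigma\theta$. For $s>0$, take $\mu=sw-z$, so that $D=sw+K-z$. Let $v_s=sw+\zeta_s$ minimize $\tau$ on $D$. Then $\theta\cdot\zeta_s\ge0$, so $v_s\ne0$. Also $\tau(v_s)\le\tau(sw)$, so $v_s\to0$ as $s\to0$. We first show that $\zeta_s=o(s)$.

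The function $\Delta_s(x)=V(x)-V(x-v_s)$ has the same sign as $h$ in Lemma 3. It is negative at $0$ and positive at $v_s$, so it vanishes at some $x_s\in[0,v_s]$. Its gradient there is $n_s=Hv_s+o(|v_s|)$, which is nonzero for small $s$. Thus $x_s$ is a limit of points where $\Delta_s>0$.

Since $-\zeta_s\in D-v_s$, Lemma 3 gives $\Delta_s(x_s-t\zeta_s)\ge0$ for $t\ge0$, and so $n_s\cdot\zeta_s\le0$. Hence
$$H\zeta_s\cdot\zeta_s=Hv_s\cdot\zeta_s-s\,\theta\cdot\zeta_s\le o(|v_s|)\,|\zeta_s|.$$
Therefore $|\zeta_s|=o(s+|\zeta_s|)$, as claimed.

It follows that $\Delta_s/s\to w\cdot\nabla V=\theta\cdot u$ locally uniformly. Apply Lemma 3 to $z'-z-\zeta_s\in D-v_s$ and let $s\to0$. ∎

## 4 Tight noise under $\ell_\infty$ attacks

### 4.1 Three families

Given nonzero reals $\kappa_1,\dots,\kappa_m$, write $\xi_0=0$ and $\xi_j=\kappa_jx_j$. Consider functions $W$ of the following types.

**(A) Additive.** For a set of coordinates $I$, possibly empty, a positive definite quadratic form $q$, and convex functions $W_j:\mathbb R\to\mathbb R$,
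$$W(x)=q(x_I)+\sum_{j\notin I}W_j(x_j).$$

**(L) Logistic.** For $a_0,\dots,a_m>0$ summing to $1$,
$$W(x)=\sum_{j=0}^ma_je^{\xi_j-\bar\xi},\qquad\bar\xi=\sum_{j=0}^ma_j\xi_j.$$

**(G) Gumbel.** For an index $k\ge1$ and weights $a_j>0$,
$$W(x)=\sum_{0\le j\le m,\ j\ne k}a_j\big(e^{\xi_j-\xi_k}-\xi_j+\xi_k\big).$$

**Theorem 1 (The $\ell_\infty$ trichotomy).** *Let $m\ge3$ and let $f$ be regular. For the $\ell_\infty$ norm, the following are equivalent.*

1. *$f$ is $\varepsilon$-tight for some $\varepsilon>0$.*
2. *$f$ is $\varepsilon$-tight for all $\varepsilon>0$.*
3. *$f=g\circ W$, with $g$ nonincreasing and $W$ of type (A), (L) or (G).*

*The implication $3\Rightarrow2$ holds without regularity.*

The main implication, $1\Rightarrow3$, is proved in Appendix A.1.

*Proof of $3\Rightarrow2$.* The closed set $B_v=\{x:W(x)\ge W(x-v)\}$ is a Bayes set for $v$. In each case we find a continuous map $b:\mathbb R^m\to\mathbb R^m$ such that
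$$b_j(v)c_j\ge0\text{ for all }j\quad\Longrightarrow\quad B_v+c\subseteq B_v.\tag{3}$$

For type (A), the difference $W(x)-W(x-v)$ is a sum of monotone functions of single coordinates. Take $b_I(v)=\nabla q(v_I)$, and $b_j(v)=v_j$ for $j\notin I$.

For the other types, put $\nu_0=0$ and $\nu_j=\kappa_jv_j$. Multiplying the difference by $e^{\bar\xi}$ or $e^{\xi_k}$ gives
$$B_v=\Big\{x:\sum_{j=0}^m\beta_j(v)e^{\xi_j}\ge0\Big\}.$$
In type (L), $\beta_j=a_j(1-e^{\bar\nu-\nu_j})$ with $\bar\nu=\sum_ja_j\nu_j$. In type (G), $\beta_j=a_j(1-e^{\nu_k-\nu_j})$ for $j\ne k$, and $\beta_k=\sum_{j\ne k}a_j(\nu_k-\nu_j)$. Take $b_j=\kappa_j\beta_j$.

By Brouwer's theorem, $v\mapsto\mathrm{proj}_D(v-b(v))$ has a fixed point $v\in D$. There $b(v)\cdot c\ge0$ for all $c\in D-v$. Since $D$ is a box, this inequality holds coordinate by coordinate. Now (3) and Lemma 2 apply. ∎

### 4.2 Case study: log-ratio data

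Let $\Gamma_0,\dots,\Gamma_m$ be independent Gamma variables with mean $1$ and shapes $\alpha a_j$. The vector $(\log(\Gamma_j/\Gamma_0))_{j\ge1}$ has density proportional to $W^{-\alpha}$, with $W$ of type (L) and all $\kappa_j=1$. Up to a shift, it is the vector of log-ratios of a Dirichlet variable. Replacing $\Gamma_k$ by the constant $1$ gives a density proportional to $e^{-\alpha W}$, with $W$ of type (G). The multivariate logistic law of Malik and Abraham (1973) is of type (L), with $\kappa_j=-1$ and equal weights.

These densities are regular. They are not of type (A), because they are not elliptical and $\Sigma$ has no zero entry.

**Corollary 1 (Explicit attack and defense).** *Let $f$ be of type (L) with all $\kappa_j=1$. Let $\mathrm{clip}_j(t)$ be the point of $[\mu_j-\varepsilon,\mu_j+\varepsilon]$ nearest to $t$, and let $t_*$ be the unique solution of $t=\sum_{j\ge1}a_j\,\mathrm{clip}_j(t)$. Put $v_j=\mathrm{clip}_j(t_*)$ and $z=v-\mu$.*

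*Translating the classes by $-z/2$ and $z/2$ is an optimal $\ell_\infty$ attack of radius $\varepsilon/2$. An optimal robust classifier predicts the class $P_\mu$ when*
$$a_0(1-e^{t_*})+\sum_{j=1}^ma_j(1-e^{t_*-v_j})\,e^{x_j+z_j/2}\ge0.$$

*Proof.* The map defining $t_*$ is $(1-a_0)$-Lipschitz, so it has a unique fixed point. The coefficient $b_j(v)$ has the sign of $v_j-t_*$. It is positive only if $v_j=\mu_j-\varepsilon$, and negative only if $v_j=\mu_j+\varepsilon$. Apply (3) and Lemma 2. ∎

This classifier discards exactly those features whose shift $\mu_j$ lies within $\varepsilon$ of the common level $t_*$.

## 5 Rigidity for the other $\ell_p$ attacks

A norm is *smooth* if its ball has a unique supporting hyperplane at each boundary point. The $\ell_p$ norms with $1<p<\infty$ are smooth.

**Theorem 2 (Only elliptical noise remains).** *Every elliptical density is $\varepsilon$-tight for every norm and every $\varepsilon>0$. Conversely, a regular density is elliptical if it is $\varepsilon$-tight for a single $\varepsilon>0$ under either*

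1. *a smooth norm, with $m\ge2$; or*
2. *the $\ell_1$ norm, with $m\ge4$.*

*Proof.* For sufficiency, assume $x_0=0$ and let $v$ minimize $q$ on $D$. The Bayes set $\{q(x)\ge q(x-v)\}$ is a half-space with inner normal $\nabla q(v)$, or all of $\mathbb R^m$ if $v=0$. Since $\nabla q(v)\cdot c\ge0$ on $D-v$, Lemma 2 applies.

For a smooth norm, $\mathcal C(\theta)$ contains $\{c:\theta\cdot c>0\}$. If $\theta\cdot x>0$, then $\theta\cdot u(\delta x)>0$ for small $\delta>0$, and (M) gives $\theta\cdot u(x)\ge0$. As this holds for every such $\theta$, the vector $u(x)$ is a positive multiple of $x$. Apply Lemma 1 with $W=x\cdot Hx$.

The $\ell_1$ case is proved in Appendix A.2. ∎

**Theorem 3 (Arbitrary densities).** *Let $m\ge3$ and fix a smooth norm. A probability density is $\varepsilon$-tight for all $\varepsilon>0$ if and only if it is elliptical.*

The proof is in Appendix A.3. In particular, if translations are always optimal against Euclidean attacks, they are always optimal against attacks in every norm.

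**Remark (The plane is exceptional).** Theorem 3 fails for $m=2$: the uniform law on any smooth, strictly convex planar body $L$ is tight for every norm. Indeed, let $v$ minimize $\tau$ on $D$. The case $\tau(v)=0$ is trivial. If $\tau(v)=1$, then $D$ misses the interior of $L-L$, so $\mathsf{TV}_\varepsilon=1$.

Otherwise $\partial L$ and $\partial L+v$ cross transversally at two points, and $\tau$ is differentiable at $v$. By convexity, the line through these points bounds a Bayes half-plane $B$. The function $v'\mapsto P_{v'}(B)-P(B)$ touches $\tau$ from below at $v$, so $\nabla\tau(v)$ is an inner normal of $B$. Lemma 2 applies.

## 6 Concluding remarks

For regular noise, the optimality of a doubly universal perturbation depends only on the level sets of the density. Tail behavior and the size of the budget play no role. In dimension at least four, the level sets must be concentric homothetic ellipsoids for every $\ell_p$ attack except $\ell_\infty$, which admits the three families of Theorem 1.

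We have not classified tight noise for $\ell_\infty$ in the plane, for $\ell_1$ in dimensions two and three, or for general nonsmooth norms. For $\ell_1$ and $\ell_\infty$, our converses require regularity.

## A Proofs of the converse statements

### A.1 Proof of Theorem 1, $1\Rightarrow3$

For the cube, $\mathcal C(\theta)=\{c:\theta_ic_i\ge0\text{ for all }i\}$. Property (M) has two immediate consequences.

**(a)** We have $x_iu_i(x)\ge0$, and hence $u_i=0$ on $\{x_i=0\}$. For this, apply (M) with $\theta=\mathrm{sign}(x_i)e_i$, starting from the point $\delta\theta$ with $\delta>0$ small.

**(b)** If $x$ and $x'$ agree on a set of coordinates $J$ and $u_J(x)\ne0$, then $u_J(x')$ is a nonnegative multiple of $u_J(x)$. For this, apply (M) to all $\theta$ supported on $J$.

**Step 1: proving that $u_i(x)\ne0$ whenever $x_i\ne0$.** Call $x$ *good* if this holds at $x$ for all $i$. Choose $r>0$ with $\partial_iu_i>0$ on $[-r,r]^m$ for all $i$. By (a), every point of this cube is good.

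A *witness* for $(k,s)$ is a pair $(i,t)$, with $i\ne k$ and $0<|t|\le r$, such that $u_i$ vanishes on $\{x_k=s,\ x_i=t\}$. Let $S_k$ be the set of $s$ for which $(k,s)$ has a witness. Then $S_k\cap[-r,r]=\emptyset$.

*Claim 1. If $p$ is not good, then $p_k\in S_k$ for some $k$.*

Suppose $p_i\ne0$ and $u_i(p)=0$. Choose $k$ with $u_k(p)\ne0$. Put $\sigma=\mathrm{sign}(p_i)$ and $t=\sigma\min(|p_i|,r)$. Apply (M) at $p$ with $\theta=\delta u_k(p)e_k-\sigma e_i$, where $\delta>0$. On $\{x_k=p_k,\ x_i=t\}$ this gives
$$0\le\sigma u_i(x)\le\delta u_k(p)u_k(x).$$
Letting $\delta\to0$ shows that $(i,t)$ is a witness.

*Claim 2. If $x_k=s\in S_k$ and $x_j\notin S_j$ for all $j\ne k$, then $u(x)\in\mathbb Re_k$.*

Take a witness $(i,t)$, and let $x'$ be $x$ with its $i$-th coordinate replaced by $t$. By Claim 1, the point $x'-se_k$ is good. So $u_i(x'-se_k)\ne0$, whereas $u_i(x')=0$. By (b) with $J=\{k\}^c$, the nonzero vector $u(x')$ is a multiple of $e_k$. By (b) with $J=\{i\}^c$, we get $u_j(x)=0$ for $j\ne i,k$.

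Now pick $j\ne i,k$. The same reasoning shows that $u(se_k+te_i+re_j)$ is a nonzero multiple of $e_k$. By (b) with $J=\{j,k\}$, the pair $(j,r)$ is also a witness. Using it in place of $(i,t)$ gives $u_i(x)=0$, which proves the claim.

It remains to show that every $S_k$ is empty. Suppose exactly one, $S_k$, is nonempty, and take $s\in S_k$. Then $\nabla V\in\mathbb RHe_k$ on $\{x_k=s\}$. Since $m\ge3$, this hyperplane contains a line orthogonal to $He_k$. The function $V$ is constant on that line, although $V\to\infty$ at infinity.

Suppose instead that $S_k$ and $S_j$ are both nonempty, with $j\ne k$. Take $s\in\partial S_k$ and $t\in\partial S_j$, and put $p=se_k+te_j\ne0$. By Claim 2 and continuity, $u(p)\in\mathbb Re_k\cap\mathbb Re_j=\{0\}$. This contradicts regularity.

**Step 2: separating the variables.** By Step 1 and (b), the ratio $u_i/u_j$ on $\{x_j\ne0\}$ is a $C^1$ function $R_{ij}(x_i,x_j)$. With $\mathbf 1=(1,\dots,1)$, put
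$$\phi_i(t)=R_{ij}(t,1)\,u_j(\mathbf 1).$$
The identity $R_{ik}=R_{ij}R_{jk}$ shows that this does not depend on $j\ne i$. Setting a third coordinate equal to $1$ gives $R_{ij}(s,t)=\phi_i(s)/\phi_j(t)$. Hence
$$u(x)=\lambda(x)\big(\phi_1(x_1),\dots,\phi_m(x_m)\big)\qquad(x\ne0),\tag{4}$$
where $\lambda>0$ and the $\phi_i$ are $C^1$, and $\phi_i(t)$ has the sign of $t$.

Applying (M) on $\{x_j=1\}$ with $\theta=e_i-\rho e_j$, for all real $\rho$, shows that $\phi_i$ is nondecreasing. For $i\ne j$ we have $\lambda(te_j)\phi_i'(0)=\partial_iu_i(te_j)\to1$ as $t\to0$. Since $m\ge3$, the numbers $\phi_i'(0)$ are positive and equal. Rescale $\lambda$ so that they all equal $1$.

**Step 3: using that the score is a gradient.** Put $y=Hx$ and $\omega=\sum_j\phi_j(x_j)\,dy_j$. Equation (4) says that $dV=\lambda\omega$, and so $\omega\wedge d\omega=0$. Symmetry of $H$ gives $\sum_jdx_j\wedge dy_j=0$. Therefore
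$$d\omega=\sum_j(\phi_j'(x_j)-1)\,dx_j\wedge dy_j.\tag{5}$$

For $t\ne0$, define $\kappa_j(t)=(\phi_j'(t)-1)/\phi_j(t)$. At $x=se_j+te_k$, with $j\ne k$ and $s,t\ne0$, the equation $\omega\wedge d\omega=0$ reads
$$dy_j\wedge dy_k\wedge\big(\kappa_j(s)\,dx_j-\kappa_k(t)\,dx_k\big)=0.$$
Substituting $dx=\Sigma\,dy$ gives $\kappa_j(s)\Sigma_{jl}=\kappa_k(t)\Sigma_{kl}$ for distinct $j,k,l$. So there are constants $\alpha_1,\dots,\alpha_m$ with
$$\kappa_j(s)\,\Sigma_{jl}=\alpha_l\qquad\text{for all }j\ne l\text{ and }s\ne0.\tag{6}$$

**Step 4: the additive case.** Suppose all $\alpha_l$ vanish, and let $I=\{j:\kappa_j\equiv0\}$. For $j\in I$ we have $\phi_j(t)=t$. For $j\notin I$, equation (6) shows that row $j$ of $\Sigma$ vanishes off the diagonal, and the same then holds for $H$. Thus $\omega=dW$ for
$$W(x)=\tfrac12x_I\cdot H_{II}x_I+\sum_{j\notin I}H_{jj}\int_0^{x_j}\phi_j(t)\,dt.$$
This function is of type (A), and Lemma 1 finishes this case.

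**Step 5: the exponential cases.** Otherwise we may assume $\alpha_m\ne0$. By (6), for $j<m$ the function $\kappa_j$ is a nonzero constant and $\Sigma_{jm}\ne0$. Then $\kappa_m=\alpha_1/\Sigma_{m1}$ is constant too. Put $\ell=\sum_l\alpha_ly_l$. By (6),
$$\kappa_jx_j=\ell+(\kappa_j\Sigma_{jj}-\alpha_j)y_j.\tag{7}$$
Equations (5) and (7) give $d\omega=d\ell\wedge\omega$. Hence $e^{-\ell}\omega=dW$ for some $W$ on $\mathbb R^m$, and Lemma 1 applies to $W$.

If $\kappa_m=0$, then $\phi_m(t)=t$. Along the line $y=te_m$ we get $dW/dt=\Sigma_{mm}te^{-\alpha_mt}$. So $W$ has a finite limit at one end of the line and tends to $+\infty$ at the other, contradicting Lemma 1.

Thus every $\kappa_j$ is nonzero, and $\phi_j(t)=(e^{\kappa_jt}-1)/\kappa_j$. By (6), $\kappa_l\alpha_l=\kappa_j\kappa_l\Sigma_{jl}=\kappa_j\alpha_j$ for $j\ne l$. Call this common nonzero value $\gamma_0$. For $j\ge1$ put
$$\xi_j=\kappa_jx_j,\qquad\eta_j=y_j/\kappa_j,\qquad\gamma_j=\kappa_j^2\Sigma_{jj}-\gamma_0,$$
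and let $\xi_0=0$ and $\eta_0=-\sum_{j\ge1}\eta_j$. Then $\ell=-\gamma_0\eta_0$, and (7) gives
$$\xi_j-\ell=\gamma_j\eta_j\qquad(0\le j\le m).\tag{8}$$
Consequently,
$$dW=\sum_{j=0}^me^{\gamma_j\eta_j}\,d\eta_j,\qquad x\cdot Hx=\sum_{j=0}^m\gamma_j\eta_j^2.$$

The vector $\eta$ ranges over the hyperplane $\sum_j\eta_j=0$. Since $H$ is positive definite, $\gamma_j+\gamma_k>0$ for $j\ne k$. So at most one $\gamma_k$ is nonpositive, and there are three cases.

- **Some $\gamma_k<0$.** Pick $j\ne k$, and consider the line on which $\eta_k=t=-\eta_j$ and the other entries vanish. There $dW/dt=e^{\gamma_kt}-e^{-\gamma_jt}$. So $W$ has a finite limit as $t\to+\infty$ and tends to $+\infty$ as $t\to-\infty$. Lemma 1 excludes this case.
- **Some $\gamma_k=0$.** Then $k\ge1$, and $\ell=\xi_k$ by (8). Up to a constant, $W=\sum_{j\ne k}(e^{\gamma_j\eta_j}/\gamma_j-\eta_j)$. This is type (G), with $a_j=1/\gamma_j$.
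- **All $\gamma_j>0$.** Let $a_j$ be proportional to $1/\gamma_j$, with sum $1$. Then (8) and $\sum_j\eta_j=0$ give $\ell=\bar\xi$. Up to a constant, $W=\sum_je^{\xi_j-\bar\xi}/\gamma_j$, a positive multiple of a function of type (L).

In the last two cases, Lemma 1 shows that $f$ is a decreasing function of $W$. ∎

### A.2 Proof of Theorem 2 for $\ell_1$

Write $x=(x',x_m)$. We use two facts about the $\ell_1$ ball.

First, for a sign vector $\sigma\in\{\pm1\}^m$ we have $\mathcal C(\sigma)=\{c:\sigma\cdot c\ge0\}$. The argument used for smooth norms, together with continuity, gives
$$\sigma\cdot x\ge0\ \Rightarrow\ \sigma\cdot u(x)\ge0,\qquad\sigma\cdot x=0\ \Rightarrow\ \sigma\cdot u(x)=0.\tag{9}$$

Second, let $\theta=(\sigma',t)$ with $\sigma'\in\{\pm1\}^{m-1}$ and $|t|<1$. Then $\mathcal C(\theta)$ contains every $(c',0)$ with $\sigma'\cdot c'=0$.

**Step 1: proving that $u$ is radial on the cone $\|x'\|_1\le|x_m|$.** Fix $x_m=a>0$; the case $a<0$ follows by reflection. On $\{\|x'\|_1\le a\}$, (9) gives $u_m\ge\|u'\|_1$, and hence $u_m>0$. Put $\rho(x')=u'/u_m$, so that $|\sigma'\cdot\rho|\le1$.

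The value $\sigma'\cdot\rho(x')$ depends only on $\sigma'\cdot x'$. Indeed, two different values would be separated by some $t\in(-1,1)$, and (M) would fail for $\theta=(\sigma',-t)$. So at each interior point, every sign vector $\sigma'$ is an eigenvector of the transposed Jacobian of $\rho$.

Since $m-1\ge3$, the four vertices of a square face of $[-1,1]^{m-1}$ satisfy exactly one linear relation up to scale, and all its coefficients are nonzero. Their eigenvalues must therefore agree. Thus the Jacobian is a scalar matrix $\beta(x')\,\mathrm{Id}$. Each $\rho_i$ then depends only on $x_i$, so $\beta$ is constant and $\rho(x')=\beta x'+\rho(0)$.

At $x'=a\sigma'/(m-1)$, (9) gives $\beta a+\sigma'\cdot\rho(0)=1$. This holds for all $\sigma'$, so $\rho(0)=0$ and $\beta=1/a$. Hence $u(x)$ is a positive multiple of $x$ on the cone.

**Step 2: extending to the whole space.** Let $x$ have no zero coordinate. Suppose $\theta=(\sigma',t)$, with $|t|<1$, is orthogonal to $x$. Then $|\sigma'\cdot x'|<|x_m|$. For $p$ near $x$, the point
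$$\bar p=\Big(\frac{\sigma'\cdot p'}{m-1}\,\sigma',\ p_m\Big)$$
lies in the cone of Step 1, and $\theta\cdot\bar p=\theta\cdot p$. Applying (M) from $\bar p$ to $p$, for $\theta$ and $-\theta$, gives $(\theta\cdot p)(\theta\cdot u(p))\ge0$. By continuity, $\theta\cdot u(x)=0$.

The same argument applies with any coordinate in place of $x_m$. Together with (9), it shows that $u(x)$ is orthogonal to every $\theta\in x^\perp$ lying on an edge of $[-1,1]^m$. These points include all vertices of the polytope $[-1,1]^m\cap x^\perp$, so they span $x^\perp$.

By continuity, $u(x)=\lambda(x)x$ for all $x\ne0$. The factor $\lambda$ is continuous, never vanishes, and is positive near $0$. It is therefore positive everywhere, and Lemma 1 applies with $W=x\cdot Hx$. ∎

### A.3 Proof of Theorem 3

Sufficiency is part of Theorem 2. For necessity, put $F=f/(1+f)\in L^1\cap L^\infty$. This function has the same family of level sets as $f$. For a unit vector $\theta$, let $p_\theta$ be the density of the image of $F\,dx$ under $x\mapsto\theta\cdot x$, and put $M(\theta)=\|p_\theta\|_\infty$. Let $N(w)\in[0,\infty]$ be half the total variation of the distribution $\partial_wF$.

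**Step 1: finding Bayes half-spaces.** Fix a unit vector $\theta$, and put
$$Q(s)=\max_tP(t-s<\theta\cdot x\le t).$$
This function is continuous and $Q(0)=0$. Take $s>0$ with $Q(s)<1$.

Let $z$ minimize $\theta\cdot z$ on the unit ball $K_1$ of the norm. The balls $D_n=s\theta+n(K_1-z)$ increase and lie in $\{v:\theta\cdot v\ge s\}$. By smoothness, they cover $\{v:\theta\cdot v>s\}$.

For $s'>s$, formula (2) applied to a half-space gives a coupling with $\mathbb P(\theta\cdot(X-X')<s')\le Q(s')$. Apply tightness to $D_n$, let $n\to\infty$, and then let $s'\downarrow s$. This yields
$$\inf_{\theta\cdot v\ge s}\tau(v)\le Q(s)<1.$$
The infimum is attained at some $v_s\ne0$, and $v_s\to0$ as $s\to0$.

Let $t_s$ attain $Q(s)$, and put $E_s=\{\theta\cdot x>t_s\}$. Then $P_{v_s}(E_s)-P(E_s)\ge Q(s)\ge\tau(v_s)$, so $E_s$ is a Bayes set. Hence $F(\cdot-v_s)-F$ is almost everywhere nonnegative on $E_s$ and nonpositive off it. It follows that
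$$\tfrac12\|F(\cdot-v_s)-F\|_1=\int_{t_s-\theta\cdot v_s}^{t_s}p_\theta\le M(\theta)\,\theta\cdot v_s.$$

Along a subsequence, $v_s/|v_s|\to w$ and $t_s\to t\in[-\infty,\infty]$. Passing to the limit in distributions gives
$$\partial_wF\ge0\text{ on }\{\theta\cdot x<t\},\qquad\partial_wF\le0\text{ on }\{\theta\cdot x>t\}.\tag{10}$$
If $M(\theta)<\infty$, lower semicontinuity of total variation also gives
$$N(w)\le M(\theta)\,\theta\cdot w.\tag{11}$$

**Step 2: proving that $N$ is a norm.** Property (10) is preserved under limits of $(\theta,w,t)$. It forces $\theta\cdot w\ne0$, because otherwise the integrable function $F$ would be monotone on almost every line parallel to $w$, and hence zero.

As in Falconer (1980), $M(\theta)$ is finite for almost every $\theta$. Indeed, $M(\theta)\le\int_{\mathbb R}|\widehat F(r\theta)|\,dr$, and
$$\int_{S^{m-1}}\int_{\mathbb R}|\widehat F(r\theta)|\,dr\,d\theta=2\int|\widehat F(\xi)|\,|\xi|^{1-m}\,d\xi<\infty,$$
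since $\widehat F\in L^\infty\cap L^2$ and $m\ge3$.

Suppose the subspace $\{N<\infty\}$ lies in $\theta_0^\perp$ for some unit vector $\theta_0$. Choose $\theta_n\to\theta_0$ with $M(\theta_n)<\infty$. By (11), the corresponding unit vectors $w_n$ lie in $\theta_0^\perp$. A subsequential limit satisfies (10) with $\theta_0\cdot w=0$, which is impossible. So $N$ is finite. It is positive off $0$ because $F$ is integrable and nonzero.

**Step 3: obtaining (10) in every direction.** Given $w_0\ne0$, choose a unit vector $\theta$ such that $w_0$ maximizes $\theta\cdot w/N(w)$. Then $\theta\cdot w_0>0$. The image of the finite measure $\partial_{w_0}F$ under $x\mapsto\theta\cdot x$ is $(\theta\cdot w_0)p_\theta'$. So $p_\theta$ has bounded variation, and $M(\theta)$ is finite and equals a one-sided limit of $p_\theta$ at some real $t$.

By (11) and the choice of $\theta$, we have $N(w_0)\le M(\theta)\,\theta\cdot w_0$. The right side is the mass that $\partial_{w_0}F$ gives to one of the half-spaces $\{\theta\cdot x<t\}$ and $\{\theta\cdot x\le t\}$. The left side is the total mass of its positive part. Hence (10) holds for $w_0$.

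Thus each $w\ne0$ has a transversal hyperplane $\Pi_w$ with the following property. On almost every line parallel to $w$, the function $F$ is, up to a null set, nondecreasing before $\Pi_w$ and nonincreasing after it.

**Step 4: identifying the level sets.** For all $w$ and all $a,b>0$, Step 3 gives
$$F(x)\ge\min\{F(x-aw),F(x+bw)\}\quad\text{for almost every }x.$$
So for $0<\lambda<\|F\|_\infty$, the density points of $\{F>\lambda\}$ form a convex set of finite positive volume. Its closure $L$ is a convex body. By Step 3, the projection $\pi_w$ onto $\Pi_w$ along $w$ maps $L$ into $L$. This is Marchaud's condition, and we reduce it to the centrally symmetric case.

The Blaschke–Kakutani theorem states that a normed space of finite dimension at least three is Euclidean if every line through $0$ is the kernel of a projection of norm one. The linear part of $\pi_w$ maps $L-L$ into itself, so $L-L$ is an ellipsoid. Choose coordinates in which it is a ball for one level. Then every $\pi_w$ is an orthogonal projection, and so $L-L$ is a ball at every level. In particular, each $L$ has a unique support point $x_L(n)$ with outer unit normal $n$.

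If $w\perp n$, then $\pi_wx_L(n)$ is also such a support point, so $x_L(n)\in\Pi_w$. For any two levels and any two normals, it follows that
$$x_L(n)-x_{L'}(n')\in\mathrm{span}(n,n').$$
The lines $x_L(n)+\mathbb Rn$ therefore meet pairwise. They are not all coplanar, so they pass through a common point $x_0$.

The support function of $L-x_0$ has gradient $x_L(n)-x_0\in\mathbb Rn$, so it is constant on the unit sphere. Every $L$ is therefore a ball centered at $x_0$, and $f$ is elliptical. ∎
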